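# The Limits of Reward Models in Distributionally Robust RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust RLHF trains a reward model, or a DPO policy, against the worst preference distribution within total variation distance $\rho$ of the data. Mandal, Sasnauskas and Radanović proposed this objective and stated that $\tilde O(1/\varepsilon^4)$ comparisons suffice to optimize it. We show that, at every positive radius, a distribution-free guarantee of this kind is either trivial or impossible. If $\rho\ge1/4$, the zero reward is an exact minimizer for every data distribution and every reward class containing it. The constant $1/4$ is sharp. If $\rho<1/4$, no number of comparisons gives vanishing excess loss, even for a learner that knows the true reward and may output an arbitrary reward function. As the norm bound grows, the zero reward becomes minimax optimal. We then give two remedies with optimal rates. If rewards may be clipped around $K$ unlabeled completions of the prompt, the minimax excess loss from $N$ comparisons is $\Theta(N^{-1/2}+K^{-1})$. If the output may be a pairwise preference model, clipping one non-robustly trained model attains the rate $\Theta(N^{-1/2})$ for all radii at once.

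## 1 Introduction

Preference data for fine-tuning a language model is collected once, while the model is deployed on many tasks. Mandal, Sasnauskas and Radanović [MSR25] address this mismatch with distributionally robust optimization (DRO). They replace the logistic loss of reward estimation, and of direct preference optimization (DPO) [RSM+23], by its maximum over a total variation (TV) ball of radius $\rho$. For linear rewards and log-linear policies, their Theorems 1 and 3 state that reweighted minibatch gradient descent reaches excess loss $\varepsilon$ with $\tilde O(1/\varepsilon^4)$ samples, for any source distribution.

One might expect the exponent to be the only thing left to improve. However, two features separate this problem from generic DRO. The two completions in a comparison are independent draws from one policy, and a reward model scores each completion without seeing the other. We study the consequences through two questions.

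> *How much robustness can a **reward model** provide? What does a learner need in order to **attain it from data**?*

### 1.1 Our Contributions

- **A universal critical radius.** For $\rho\ge1/4$, the robust loss is minimized exactly by the rewards that express no preference on the data. For each smaller radius, some source has a better reward. Even then, no reward function has loss below $\pi\sqrt{2\rho/3}-5\rho$, and the leading constant is sharp (Theorem 1).
- **No learning below the critical radius.** For $\rho<1/4$ we determine the minimax excess loss in the limit of a large norm bound. It does not depend on the sample size, and the zero reward attains it (Theorem 2).
- **Optimal rates with unlabeled completions.** With $K$ unlabeled completions per prompt, $N=\Theta(1/\varepsilon^2)$ and $K=\Theta(1/\varepsilon)$ are necessary and sufficient (Theorem 3). Our algorithm has batch size one, and its guarantee involves neither the dimension nor a minimum probability. These three results carry over to DPO (Corollary 1).
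- **Preference models avoid both limits.** Clipping the reward *differences* of a non-robust model competes with the best of all preference models, at all radii simultaneously (Theorem 4).

### 1.2 Related Work

Besides [MSR25], the nearest result is by Li [Li26], who shows that the TV-robust expectation of a fixed random variable cannot be estimated at a distribution-free rate. His argument hides a rare outcome, and our Lemma 4 uses the same device. Hardness of evaluation does not imply hardness of learning, as the upper bounds in Theorems 3 and 4 show. Our lower bounds concern learning and allow arbitrary reward functions as outputs.

The algorithms of [MSR25] build on Levy et al. [LCDS20], whose bounds cover CVaR and $\chi^2$ uncertainty. Later work on robust alignment treats other uncertainty sets. Xu et al. [XVP+25] use Wasserstein and KL balls, and Sahu and Wells [SW25] add $\chi^2$ balls. Wu et al. [WQL+26] obtain $O(1/\varepsilon^2)$ samples for a separate TV ball around each label, and list $\tilde O(1/\varepsilon^4)$ as the known rate for the objective studied here. Hu et al. [HNSS18] identified a different form of over-pessimism of DRO in classification. Montasser et al. [MHS19] showed that adversarial robustness can require improper learning.

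Several of our tools are classical. The dual form of TV-robust risk appears in [Sha17, JG18], and its threshold variable comes from [RU00]. Lemma 2 is Huber's censored likelihood ratio [Hub65] in the log-loss game of [GD04]. Centering rewards at reference completions and then passing them through a saturating function was proposed in [WNB+24, FZY+25] to reduce reward hacking. Theorem 3 shows that such reference completions are necessary for TV-robustness, and determines how many are needed.

## 2 Preliminaries

We use the data model of [MSR25]. The sets $X$ of prompts and $Y$ of completions are finite but arbitrarily large. A *source* consists of a prompt distribution $P$, a policy $\pi_{\rm src}$ and a true reward $r^\star$. A comparison $(x,y^+,y^-)\sim\mathcal D_{\rm src}$ is generated by drawing $x\sim P$, drawing $y,y'$ independently from $\pi_{\rm src}(\cdot|x)$, and preferring $y$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$. Here $\sigma$ is the logistic function. The support $S$ of $\mathcal D_{\rm src}$ is closed under swapping the two completions. Functions of a triple are averaged under $\mathcal D_{\rm src}$ unless stated otherwise.

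A *preference model* is a function with $f(x,y,y')=-f(x,y',y)$. A reward $r$ induces the preference model $\Delta r(x,y,y')=r(x,y)-r(x,y')$. We write $\|f\|_S$ for the maximum of $|f|$ on $S$, and $\|f\|_\infty$ for its maximum over all triples. The loss $\ell(t)=-\log\sigma(t)$ is positive, convex, decreasing and 1-Lipschitz, and
$$\ell(-t)=\ell(t)+t,\qquad \ell(t)=\log2-t/2+\log\cosh(t/2).\tag{1}$$

For $\rho\in(0,1)$, the robust loss is
$$L_\rho(f)=\max\{\mathbb E_{\mathcal D}\,\ell(f):\ d_{\rm TV}(\mathcal D,\mathcal D_{\rm src})\le\rho,\ \mathcal D\ll\mathcal D_{\rm src}\}.$$
Absolute continuity matches the definition by densities in [MSR25]. Dropping it gives a larger loss $L^+_\rho$, which also allows shifts to new prompts and completions. We prove lower bounds for $L_\rho$ and algorithmic guarantees for $L_\rho^+$. The zero reward has loss $\log2$ under both.

**Assumption 1 (Linear instance).** There is a feature map $\phi$, of any dimension, with $\|\phi(x,y)\|_2\le1$. Writing $r_\omega=\omega^\top\phi$, we have $r^\star=r_{\omega^\star}$ for some $\|\omega^\star\|_2\le F$.

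The benchmark is $\mathrm{OPT}=\min_{\|\omega\|_2\le F}L_\rho(\Delta r_\omega)$. An *anchor* for $x$ is a fresh unlabeled draw from $\pi_{\rm src}(\cdot|x)$. An *$(N,K)$-learner* knows $X,Y,\phi,F,\rho$. It receives $N$ independent comparisons, $K$ anchors for the prompt of each comparison, and $K$ further anchors for every $x\in X$. It may randomize and may return any function $\hat r:X\times Y\to\mathbb R$. The minimax excess loss is
$$\mathcal E(N,K)=\inf_{(N,K)\text{-learners}}\ \sup_{\text{linear instances}}\ \big(\mathbb E\,L_\rho(\Delta\hat r)-\mathrm{OPT}\big).$$
The setting of [MSR25] is $K=0$, with $N$ the total size of all minibatches.

## 3 Robust Reward Estimation

### 3.1 The Critical Radius

Let $V(\rho)$ be the infimum of $L_\rho(\Delta r)$ over all sources and all reward functions.

**Theorem 1.**

*(a) If $\rho\ge1/4$, then for every source and every reward $r$,*
$$L_\rho(\Delta r)\ \ge\ \log2+\tfrac14\log\cosh\big(\|\Delta r\|_S/2\big).$$
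*Hence $r$ minimizes the robust loss if and only if $\Delta r=0$ on $S$.*

*(b) If $\rho<1/4$, then $V(\rho)<\log2$, and*
$$\pi\sqrt{2\rho/3}-5\rho\ \le\ V(\rho)\ \le\ \pi\sqrt{2\rho/3}.$$

The proof is in Appendix A.1. A familiar fact about tournaments explains the constant. Place the completions on $[0,1]$ by rank, and reverse each comparison whose ranks differ by more than $1/2$. This changes a quarter of the comparisons, and afterwards every completion wins half of the time. The lower bounds need neither linearity nor the Bradley–Terry form of the labels. They only need both orders of a pair to be possible.

### 3.2 Learning Below the Critical Radius

**Theorem 2.** *Let $\rho<1/4$ and $\gamma>0$. There is $F_0=F_0(\rho,\gamma)$ such that for all $F\ge F_0$ and all $N$,*
$$\log2-V(\rho)-\gamma\ \le\ \mathcal E(N,0)\ \le\ \log2-V(\rho).$$
*The zero reward achieves the upper bound. The lower bound holds with one-dimensional features, even if the learner is told $P$ and $r^\star$.*

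The proof is in Appendix A.2. The data cannot rule out that every completion has positive probability, so a good learner must keep the range of $\hat r(x,\cdot)$ of order $1/\rho$. On a new prompt, the likely completions occupy a short interval at an unknown place on the reward scale. A function of bounded range has almost no slope on a random short interval, on average.

### 3.3 Anchored Reward Estimation

Anchors reveal where this interval lies. Algorithm 1 learns a linear reward together with a window length, and uses anchors to position the window for each prompt. Here $R\ge2F$ is a bound on $\|\Delta r_\omega\|_\infty$ over $\|\omega\|_2\le F$. Under Assumption 1 we take $R=2F$.

> **Algorithm 1: Anchored Robust Reward Estimation**
>
> 1. Start anywhere in $\Theta=\{(\omega,M,\tau):\|\omega\|_2\le F,\ 0\le M\le R,\ \ell(R)\le\tau\le\ell(-R)\}$.
> 2. For each comparison $(x,y^+,y^-)$, with anchors $z_1,\dots,z_K$, take a projected subgradient step of size $R/\sqrt{6N}$ on
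> $$\rho\,\ell(-M)-\rho\tau+\max\{\ell(\Delta r_\omega(x,y^+,y^-)),\tau\}+\Big(\max_{j,k}\Delta r_\omega(x,z_j,z_k)-M\Big)_+.$$
> 3. Let $(\bar\omega,\bar M,\bar\tau)$ be the average of the $N$ points at which subgradients were taken.
> 4. For a prompt $x$, take $K$ fresh anchors. Let $H_x$ be the smallest interval containing their rewards under $r_{\bar\omega}$. Let $I_x$ be the interval of length $\bar M$ with the same midpoint.
> 5. Return $\hat r(x,y)$, the projection of $r_{\bar\omega}(x,y)$ onto $I_x$.

Step 4 only has to be run for prompts that are actually scored.

**Theorem 3.**

*(a) For every linear instance, every $\rho\in(0,1)$ and all $N,K\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,L^+_\rho(\Delta\hat r)-\mathrm{OPT}\ \le\ \frac{8R}{\sqrt N}+\frac{4R}{K+1}.$$

*(b) Let $\rho<1/4$ and $F\ge\log\frac7{1-4\rho}$. There is $c>0$, depending only on $\rho$, such that for all $N\ge1$ and $K\ge0$,*
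$$\mathcal E(N,K)\ \ge\ c\left(\frac1{\sqrt N}+\frac1{K+1}\right).$$
*A learner that always returns a linear reward has worst-case excess loss at least $c$, for all $N$ and $K$.*

Appendices A.3 and A.4 contain the proofs. The upper bound never estimates the worst loss on the support, because clipping enforces a bound on it. For the $1/K$ lower bound, each prompt has a completion of probability about $1/K$ that is either better or worse than the typical one. When the anchors miss it, the learner cannot leave room on both sides.

**Remark 1.** The case $K=0$ shows that Theorem 1 of [MSR25] fails as a distribution-free statement for every $\rho<1/4$, and that no other algorithm restores it. The gap is in their Lemma 1, which uses $\|g\|_2\le\|g\|_1$ for a density $g$ on $[0,1]$. On a probability space this inequality is reversed.

Reading their loss and benchmark as $L^+_\rho$ does not help their algorithm, which evaluates features only on its sample. Indeed, overwrite the features of each zero-probability completion with those of a positive-probability completion of the same prompt, and set $\phi=0$ on zero-probability prompts. The algorithm's output is unchanged, and $L^+_\rho$ becomes $L_\rho$ on linear rewards.

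## 4 Robust Direct Preference Optimization

Take all policies in this section, other than $\pi_{\rm src}$, to be strictly positive. The robust DPO loss of a policy $\pi$ is $L_\rho(\Delta r)$ for $r=\beta\log(\pi/\pi_{\rm ref})$. Conversely, any reward $r$ has the same loss as the policy $\pi\propto\pi_{\rm ref}\,e^{r/\beta}$.

The benchmark of [MSR25] is the best log-linear policy $\pi_\theta\propto e^{\theta^\top\psi}$ with $\|\psi\|_2\le1$ and $\|\theta\|_2\le B$. These policies correspond to the affine rewards $r_\omega=\omega^\top\psi-\beta\log\pi_{\rm ref}$ with $\|\omega\|_2\le F=\beta B$. Let $J=\|\Delta\log\pi_{\rm ref}\|_\infty$.

**Corollary 1.** *If $\rho\ge1/4$, then $\pi_{\rm ref}$ minimizes the robust DPO loss over all policies. If $\rho<1/4$, the lower bounds of Theorems 2 and 3(b) hold for learners that output policies. Algorithm 1, run on the affine rewards, gives a policy satisfying the bound of Theorem 3(a) with $R=\beta(2B+J)$.*

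*Proof.* The first claim is Theorem 1(a). For the second, take $\pi_{\rm ref}$ uniform and $\psi=\phi$. For the third, Appendix A.3 uses only that $r_\omega$ is affine in $\omega$, with features of norm at most one and $\|\Delta r_\omega\|_\infty\le R$. ∎

Thus Theorem 3 of [MSR25] fails as well. When the learner can sample from $\pi_{\rm src}$, the intended guarantee is attained by a clipped policy with $O(1/\varepsilon^2)$ comparisons.

## 5 Robust Preference Models

A preference model sees both completions, so it needs no anchors. Write $[t]_M$ for the projection of $t$ onto $[-M,M]$.

**Theorem 4.** *Fix any source. Let $\hat f$ be a preference model with $\|\hat f\|_\infty\le R$ and non-robust excess loss $\varepsilon_0=\mathbb E\,\ell(\hat f)-\mathbb E\,\ell(\Delta r^\star)$. Given $N$ fresh comparisons, let $M_\rho\in[0,R]$ minimize $\rho M$ plus the empirical mean of $\ell([\hat f]_M)$. Then*
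$$\mathbb E\sup_{\rho\in(0,1)}\Big(L^+_\rho\big([\hat f]_{M_\rho}\big)-\min_fL_\rho(f)\Big)\ \le\ \varepsilon_0+\frac R{\sqrt N},$$
*where the minimum is over all preference models.*

The proof is in Appendix A.5. Under Assumption 1, ordinary stochastic gradient descent on $N$ comparisons gives $\mathbb E\,\varepsilon_0=O(F/\sqrt N)$. Hence $O(F^2/\varepsilon^2)$ comparisons suffice for all radii together. The exponent is optimal, because the $N^{-1/2}$ lower bound in Appendix A.4 also covers preference models.

Preference models also escape Theorem 1. Take many equally likely completions with widely separated true rewards, and let $\rho<1/2$ and $M=\log\frac{1-\rho}\rho$. By (3) below, the robust loss of $[\Delta r^\star]_M$ is in the limit at most $\rho M+\ell(M)$, the binary entropy of $\rho$. This is below $\log2$ for all $\rho<1/2$. For small $\rho$ it is of order $\rho\log(1/\rho)$, whereas every reward function pays order $\sqrt\rho$. The gap occurs although the annotator follows the Bradley–Terry model exactly.

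## 6 Conclusion

For reward models, the TV-robust objective is vacuous from radius $1/4$ on, and below that radius it cannot be learned from comparisons alone at a distribution-free rate. Anchors or pairwise clipping give the optimal $\Theta(1/\varepsilon^2)$ comparisons. Our rates are tight in $N$ and $K$, but we have not optimized their dependence on $F$ and $\rho$.

The five-run RewardBench average in Table 1 of [MSR25] falls from 72.9 at $\rho=0.2$ to 61.0 at $\rho=0.4$. This is consistent with Theorem 1, but we do not claim that the theorem explains it. Those runs use small minibatches and pooled datasets, and the DPO runs show no such drop.

Our results concern the ball over labeled triples, and we do not address the policy optimization phase. Other divergences can behave differently. For example, by Cauchy–Schwarz the $\chi^2$-robust loss is at most $\sqrt{(1+2\rho)\,\mathbb E\,\ell(\Delta r)^2}$. This can be arbitrarily small, so $\chi^2$ has no universal critical radius. It would be interesting to find the critical TV radius for rankings of more than two completions.

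## References

- [FZY+25] J. Fu, X. Zhao, C. Yao, H. Wang, Q. Han, Y. Xiao. Reward shaping to mitigate reward hacking in RLHF. arXiv:2502.18770, 2025.
- [GD04] P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.
- [HNSS18] W. Hu, G. Niu, I. Sato, M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.
- [Hub65] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
- [JG18] R. Jiang, Y. Guan. Risk-averse two-stage stochastic program with distributional ambiguity. *Oper. Res.*, 2018.
- [LCDS20] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- [Li26] Y. Li. Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855, 2026.
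- [MHS19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- [MSR25] D. Mandal, P. Sasnauskas, G. Radanović. Distributionally robust reinforcement learning with human feedback. arXiv:2503.00539, 2025.
- [NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- [RSM+23] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- [RU00] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
- [Sha17] A. Shapiro. Distributionally robust stochastic programming. *SIAM J. Optim.*, 2017.
- [SW25] S. Sahu, M. T. Wells. Online distributionally robust LLM alignment via regression to relative reward. arXiv:2509.19104, 2025.
- [WNB+24] Z. Wang et al. Transforming and combining rewards for aligning large language models. *ICML*, 2024.
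- [WQL+26] X. Wu, J. Qian, P. Liu, V. Aggarwal, J. Chen. Distributionally robust listwise preference optimization. arXiv:2607.01715, 2026.
- [XVP+25] Z. Xu et al. Robust LLM alignment via distributionally robust direct preference optimization. arXiv:2502.01930, 2025.

## Appendix A: Missing Proofs

We begin with the two classical lemmas.

**Lemma 1.** *For any function $Z$ on triples, the maximum of $\mathbb E_{\mathcal D}Z$ over the ball defining $L_\rho$ equals*
$$\rho\max_SZ+\min_\tau\{\mathbb E\max(Z,\tau)-\rho\tau\}.$$
*Some minimizer $\tau$ lies in $[\min_SZ,\max_SZ]$, and some optimal $\mathcal D$ puts mass at least $\rho$ on a maximizer of $Z$ on $S$. For the ball defining $L^+_\rho$, the formula holds with the maximum of $Z$ taken over all triples.*

*Proof.* The ball consists of the measures $\mathcal D_{\rm src}-A+A'$, where $0\le A\le\mathcal D_{\rm src}$ and $A'\ge0$ both have mass $\rho$, and $A'$ is supported on the allowed triples. To write $\mathcal D$ in this form, take the negative and positive parts of $\mathcal D-\mathcal D_{\rm src}$, and add to both a common piece of $\min(\mathcal D,\mathcal D_{\rm src})$.

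The best $A'$ is a point mass at a maximizer of $Z$. For every $\tau$ we have $\int Z\,dA\ge\rho\tau-\mathbb E(\tau-Z)_+$, with equality when $\tau$ is a $\rho$-quantile of $Z$ and $A$ is the lower tail. Finally, $Z+(\tau-Z)_+=\max(Z,\tau)$. ∎

Since $S$ is closed under swaps, $\max_S\ell(f)=\ell(-\|f\|_S)$. Hence, for all $M\ge\|f\|_S$ and all $\tau$,
$$L_\rho(f)\le\rho\,\ell(-M)-\rho\tau+\mathbb E\max\{\ell(f),\tau\},\tag2$$
with equality for $M=\|f\|_S$ and some $\tau\in[\ell(M),\ell(-M)]$. Also,
$$\rho\|f\|_S+(1-\rho)\,\mathbb E\,\ell(f)\ \le\ L_\rho(f)\ \le\ \rho\|f\|_S+\mathbb E\,\ell(f).\tag3$$
For the left inequality, mix $\mathcal D_{\rm src}$ with weight $\rho$ on a worst triple. For the right one, put $M=\|f\|_S$ and $\tau=\ell(M)$ in (2). Both (2) and (3) hold for $L^+_\rho$ with $\|f\|_\infty$ in place of $\|f\|_S$.

Let $\mathrm{kl}(a,g)$ be the KL divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(g)$. It is the excess logistic loss of predicting the logit $g$ when the true logit is $a$. It is convex in $g$ and vanishes only at $g=a$.

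**Lemma 2.** *Let $f^\star=\Delta r^\star$. Let $M^\star$ be the least $M\ge0$ with $\mathbb E(\sigma(|f^\star|)-\sigma(M))_+\le\rho$, and let $f^\circ=[f^\star]_{M^\star}$. Then $L_\rho(f^\circ)=\rho M^\star+\mathbb E\,\ell(f^\circ)$, and every preference model $f$ satisfies*
$$L_\rho(f)\ge L_\rho(f^\circ)+\mathbb E\,\mathrm{kl}(f^\circ,f).$$

*Proof.* Let $Q$ draw the prompt and the pair as $\mathcal D_{\rm src}$ does, but label the pair with logit $f^\circ$. Then $Q$ arises from $\mathcal D_{\rm src}$ by moving mass $\mathbb E(\sigma(|f^\star|)-\sigma(M^\star))_+$ from triples with $f^\circ=M^\star$ to their swaps. This mass is at most $\rho$, and it equals $\rho$ if $M^\star>0$. So $Q$ is in the ball, and (1) gives $\mathbb E_Q\ell(f^\circ)=\mathbb E\,\ell(f^\circ)+\rho M^\star$. By (3), this value equals $L_\rho(f^\circ)$. Finally, $L_\rho(f)\ge\mathbb E_Q\ell(f)=\mathbb E_Q\ell(f^\circ)+\mathbb E\,\mathrm{kl}(f^\circ,f)$. ∎

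### A.1 Proof of Theorem 1

**Lemma 3.** *Let $r$ be a reward, $M=\|\Delta r\|_S$ and $m>0$. Then*
$$\mathbb E(m-|\Delta r|)_+\ge\frac{m^2}{M+m},\qquad\text{equivalently}\qquad\mathbb E\min(|\Delta r|,m)\le\frac{Mm}{M+m}.$$

*Proof.* Condition on the prompt. Then $|\Delta r|=|s-t|$, where $s,t$ are i.i.d. in an interval of length $M$. Let $p(u)=\Pr(u\in[s,s+m])$. This function has integral $m$ and vanishes outside an interval of length $M+m$. The intervals $[s,s+m]$ and $[t,t+m]$ overlap in length $(m-|s-t|)_+$. By independence and Cauchy–Schwarz,
$$\mathbb E(m-|s-t|)_+=\int p(u)^2\,du\ge\frac{m^2}{M+m}.\qquad∎$$

**Part (a).** As $L_\rho$ is nondecreasing in $\rho$, we may take $\rho=1/4$. Let $M=\|\Delta r\|_S$, and apply Lemma 1 to $Z=-\Delta r$ with $\tau=-m$. We obtain $m\in[-M,M]$ and a distribution $\mathcal D$ in the ball with
$$\mathbb E_{\mathcal D}[-\Delta r]=\frac{M+m}4-\mathbb E\min(\Delta r,m).$$
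If $m\le0$, the right side is clearly nonnegative. If $m>0$, it is nonnegative by Lemma 3, because $Mm/(M+m)\le(M+m)/4$. Moreover, $\mathcal D$ puts mass at least $1/4$ on a triple with $\Delta r=-M$. The claim follows by averaging the second identity in (1) under $\mathcal D$.

**Part (b).** Take one prompt and two equally likely completions whose true rewards differ by $h>0$. By (3), a reward with gap $t\ge0$ in the same direction has loss at most
$$\rho t+\tfrac12\log2+\tfrac12\big(\ell(t)+\sigma(-h)t\big).$$
At $t=0$ this equals $\log2$ and has derivative $\rho-\frac14+\frac12\sigma(-h)$, which is negative for large $h$. So $V(\rho)<\log2$.

For the lower bound, note that $\ell(u)=\int_0^\infty(m-u)_+\,\sigma'(m)\,dm$ for $u\ge0$, since $\ell''=\sigma'$. We use the logistic moments
$$A=\int_0^\infty m^2\sigma'(m)\,dm=\frac{\pi^2}6,\qquad\int_0^\infty m^3\sigma'(m)\,dm=\frac92\zeta(3)\le3.3A.$$
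With $M=\|\Delta r\|_S$, Lemma 3 and Jensen's inequality give
$$\mathbb E\,\ell(\Delta r)\ge\mathbb E\,\ell(|\Delta r|)\ge\int_0^\infty\frac{m^2\sigma'(m)}{M+m}\,dm\ge\frac A{M+3.3}.$$
By (3) and the AM–GM inequality,
$$L_\rho(\Delta r)\ge\rho M+\frac{(1-\rho)A}{M+3.3}\ge2\sqrt{\rho(1-\rho)A}-3.3\rho\ge\pi\sqrt{2\rho/3}-5\rho.$$
The last step uses $\sqrt{1-\rho}\ge1-\rho$ and $2\sqrt{A\rho}\le1.3$.

For the upper bound, take one prompt, $\pi_{\rm src}$ uniform on $\{1,\dots,n\}$, $r^\star(y)=\lambda y$ and $r(y)=My/n$. Let $\lambda\to\infty$ and then $n\to\infty$. Then $\mathbb E\,\ell(\Delta r)$ tends to $\mathbb E\,\ell(|s-t|)$, with $s,t$ independent and uniform on $[0,M]$. The density of $|s-t|$ is at most $2/M$, and $\int_0^\infty\ell=\pi^2/12$. So (3) gives $V(\rho)\le\rho M+\pi^2/(6M)$. Choose $M=\pi/\sqrt{6\rho}$. ∎

### A.2 Proof of Theorem 2

The next lemma shows that a good learner must control its reward outside the support as well.

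**Lemma 4.** *Suppose an $(N,K)$-learner has expected excess loss at most $e$ on every linear instance. Then on every linear instance with $P(x)>0$ for all $x$,*
$$\rho\,\mathbb E\|\Delta\hat r\|_\infty\ \le\ \mathbb E\,L^+_\rho(\Delta\hat r)\ \le\ \log2+e.$$
*This remains true if the learner is told $P$ and $r^\star$.*

*Proof.* The first inequality is (3). For the second, replace $\pi_{\rm src}(\cdot|x)$ by $(1-\delta)\pi_{\rm src}(\cdot|x)+\delta\,\mathrm{Unif}(Y)$, and mark the new instance by a superscript $\delta$. Then $\mathcal D^\delta_{\rm src}$ has full support, and $\mathcal D^\delta_{\rm src}\ge(1-\delta)^2\mathcal D_{\rm src}$.

Let $\mathcal D$ be any distribution within distance $\rho$ of $\mathcal D_{\rm src}$. Then $\mathcal D^\delta_{\rm src}+(1-\delta)^2(\mathcal D-\mathcal D_{\rm src})$ is a distribution within distance $\rho$ of $\mathcal D^\delta_{\rm src}$, and it dominates $(1-\delta)^2\mathcal D$. Since $\ell\ge0$, we get $L^\delta_\rho(f)\ge(1-\delta)^2L^+_\rho(f)$ for every $f$.

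The learner sees $t=2N+K(N+|X|)$ completions. Each dataset is therefore at least $(1-\delta)^t$ times as likely in the new instance as in the old one. As $\mathrm{OPT}^\delta\le\log2$,
$$(1-\delta)^{t+2}\,\mathbb E\,L^+_\rho(\Delta\hat r)\le\mathbb E^\delta L^\delta_\rho(\Delta\hat r)\le\log2+e.$$
Let $\delta\to0$. ∎

The upper bound in Theorem 2 holds because $\mathrm{OPT}\ge V(\rho)$. We prove the lower bound with $4\gamma$ in place of $\gamma$. By Theorem 1(b) we may assume $V(\rho)+\gamma<\log2$.

**Step 1: a nearly optimal prompt.** Choose a source and a reward $r$ with $L_\rho(\Delta r)\le V(\rho)+\gamma$. Let $M>0$ and $\tau$ give equality in (2). Choose a prompt at which the conditional mean of $\max\{\ell(\Delta r),\tau\}$ is at most its overall mean. Let $s,t$ be the rewards of two independent completions of this prompt, translated into $[0,M]$. Since $\ell$ is decreasing,
$$\rho\,\ell(-M)-\rho\tau+\mathbb E\max\{\ell(|s-t|),\tau\}\le V(\rho)+\gamma.\tag4$$
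Put $a=\lceil M/\gamma\rceil$ and $h=M/a$, and let $\mu$ be the law of $\lfloor s/h\rfloor\in\{0,\dots,a\}$. Fix $\lambda\ge h$ with $M\sigma(-\lambda)\le\gamma$.

**Step 2: the instances.** Let $b=\lceil a\log2/(\rho\gamma)\rceil$ and $F_0=\lambda(a+b)$. For $F\ge F_0$, let $P$ be uniform on $n$ prompts, and set
$$Y=\{0,\dots,a+b-1\},\qquad\phi(x,y)=\lambda y/F,\qquad\omega^\star=F.$$
Draw shifts $u_x$ independently and uniformly from $\{0,\dots,b-1\}$, and let $\pi_{\rm src}(\cdot|x)$ be $\mu$ translated by $u_x$.

The reward $hy$ is in the linear class, and its differences on $S$ are at most $M$. We compare its bound (2) with (4). Rounding changes $|s-t|$ by at most $h\le\gamma$. The worse completion wins with probability at most $\sigma(-\lambda)$, and this raises the loss by at most $M$. So $\mathrm{OPT}\le V(\rho)+3\gamma$ for every choice of shifts.

**Step 3: the learner.** Let $e$ be its worst-case excess loss. We may assume $e\le\log2$, so Lemma 4 gives $\mathbb E\|\Delta\hat r\|_\infty\le2\log2/\rho$.

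Condition on the data and on $\hat r$, and let $x$ be a prompt that appears in no comparison. Its shift $u_x$ is still uniform. For a new comparison at $x$, the pair $(i,j)=(y^+-u_x,\,y^--u_x)$ is independent of $u_x$. For $i>j$,
$$\Big|\sum_{u=0}^{b-1}\big(\hat r(x,u+i)-\hat r(x,u+j)\big)\Big|=\Big|\sum_{k=j}^{i-1}\big(\hat r(x,b+k)-\hat r(x,k)\big)\Big|\le a\|\Delta\hat r\|_\infty,$$
and the same bound holds for $i\le j$ by symmetry. By (1), the conditional expected loss at $x$ is at least $\log2-a\|\Delta\hat r\|_\infty/(2b)$.

At least $n-N$ prompts are unseen, and $L_\rho$ is at least the non-robust loss. Therefore
$$e+V(\rho)+3\gamma\ \ge\ \mathbb E\,L_\rho(\Delta\hat r)\ \ge\ \Big(1-\frac Nn\Big)\log2-\frac{a\log2}{\rho b}.$$
The last term is at most $\gamma$. Let $n\to\infty$. ∎

### A.3 Proof of Theorem 3(a)

Let $\Psi(\omega,M,\tau)$ be the expectation of the convex function in step 2 of Algorithm 1. Take $\omega$ attaining $\mathrm{OPT}$, together with the $M$ and $\tau$ that give equality in (2). Any two anchors of a sampled prompt form a triple in $S$, so the last term of $\Psi$ vanishes at this point. Thus $\min_\Theta\Psi\le\mathrm{OPT}$.

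We use the standard guarantee for projected stochastic subgradient descent [NJLS09]. On a convex set of diameter at most $D$, with unbiased subgradients of norm at most $G$ and step size $D/(G\sqrt N)$, the average iterate has expected suboptimality at most $DG/\sqrt N$.

The squared diameter of $\Theta$ is $4F^2+2R^2\le3R^2$. The subgradient has norm at most $4$ in $\omega$, and at most $1$ in each of $M$ and $\tau$. So we may take $D^2=3R^2$ and $G^2=18$, which gives
$$\mathbb E\,\Psi(\bar\omega,\bar M,\bar\tau)\le\mathrm{OPT}+8R/\sqrt N.\tag5$$

Now condition on $(\bar\omega,\bar M,\bar\tau)$. Let $d_x(y)$ be the distance from $r_{\bar\omega}(x,y)$ to $H_x$, and let $|H_x|$ be the length of $H_x$. Projection onto $I_x$ moves $r_{\bar\omega}(x,y)$ by at most $d_x(y)+\frac12(|H_x|-\bar M)_+$. Hence
$$|\Delta\hat r-\Delta r_{\bar\omega}|(x,y^+,y^-)\le(|H_x|-\bar M)_++d_x(y^+)+d_x(y^-).$$
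By construction $\|\Delta\hat r\|_\infty\le\bar M$. Apply (2) for $L^+_\rho$ with $(\bar M,\bar\tau)$, use that $\ell$ is 1-Lipschitz, and average over the anchors of step 4:
$$\mathbb E\,L^+_\rho(\Delta\hat r)\le\Psi(\bar\omega,\bar M,\bar\tau)+2\,\mathbb E\,d_x(y),\qquad x\sim P,\quad y\sim\pi_{\rm src}(\cdot|x).$$

Given $x$, the rewards of $y$ and of the anchors are $K+1$ i.i.d. numbers in an interval of length $R$. At most two of them lie outside the convex hull of the others, each by at most $R$. By exchangeability, $\mathbb E\,d_x(y)\le2R/(K+1)$. Combining this with (5) proves the claim. ∎

### A.4 Proof of Theorem 3(b)

Let $e<\infty$ be the learner's worst-case excess loss. It suffices to bound $e$ below by a multiple of each of the two terms separately. Put
$$\alpha=\frac{1-4\rho}2,\qquad M=\min\{\rho,\tfrac14-\rho\}\le\tfrac18.$$
For $\kappa\in[\frac14+\rho,\frac12]$, define $h_\kappa>M$ by $\sigma(h_\kappa)=\sigma(M)+\rho/\kappa$. This is possible because
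$$1-\sigma(M)-\frac\rho\kappa\ \ge\ \frac12-\frac\rho{1/4+\rho}-\frac M4\ \ge\ \Big(\frac14-\rho\Big)-\frac M4\ \ge\ \frac{3(1-4\rho)}{16}.$$
The same bound gives $h_\kappa+M\le\log\frac{16}{3(1-4\rho)}+\frac18\le F$.

Both constructions use $X=\{0,1,\dots,n\}$, with $P(0)=1-\alpha$ and $P(x)=\alpha/n$ otherwise. At prompt $0$ the policy is uniform on $\{0,1\}$, so pairs of distinct completions there have mass $(1-\alpha)/2=\frac14+\rho$. The instances are indexed by independent uniform signs $s_1,\dots,s_n$, and expectations include these signs.

**The term $1/(K+1)$.** Let $Y=\{-1,0,1\}$, $\phi(x,y)=y$ and $p=1/(2K+2)$. At a prompt $x\ge1$, the policy outputs $s_x$ with probability $p$, and $0$ otherwise. Pairs of distinct completions have total mass
$$\kappa=\tfrac14+\rho+2\alpha p(1-p)\le\tfrac12.$$
Set $\omega^\star=h_\kappa$. In Lemma 2 we then have $M^\star=M$, and $f^\circ$ agrees on $S$ with the differences of the linear reward $My$. So $\mathrm{OPT}=L_\rho(f^\circ)$ and
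$$e\ge\mathbb E\,\mathrm{kl}(f^\circ,\Delta\hat r).\tag6$$
Write $k(g)=\mathrm{kl}(M,g)$ and $k_0=\min\{k(0.9M),k(1.1M)\}>0$. By convexity, $k(g)<k_0$ implies $0.9M<g<1.1M$. Suppose that $e<\alpha pk_0/5$. We show in three steps that $e\ge\rho M/5$. The expectations below are finite by Lemma 4.

*Step 1: the typical gap is close to $M$.* Let $G$ be the mean of $\hat r(x,\max(y,y'))-\hat r(x,\min(y,y'))$ under $\mathcal D_{\rm src}$, conditioned on $y\ne y'$. By (6) and Jensen's inequality, $e\ge\kappa\,k(\mathbb EG)$. Since $\kappa\ge1/4$, we get $0.9M<\mathbb EG<1.1M$.

*Step 2: the range is nearly twice as large.* Let $U$ be the set of prompts $x\ge1$ that appear in no comparison and whose anchors all equal $0$. Since $(1-p)^K\ge1/2$, the event $E=\{|U|\ge n/4\}$ has probability at least $0.99$ for large $n$. Given the data and $\hat r$, the sign $s_x$ is uniform for each $x\in U$. We keep only these prompts in (6) and use $2p(1-p)\ge p$:
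$$e\ \ge\ \frac{\alpha p}n\,\mathbb E\sum_{x\in U}\frac{k(\Delta\hat r(x,1,0))+k(\Delta\hat r(x,0,-1))}2.$$
On $E$, let $G'$ be the average of $\frac12\Delta\hat r(x,1,-1)$ over $x\in U$. Because $\hat r$ is a reward function,
$$\Delta\hat r(x,1,-1)=\Delta\hat r(x,1,0)+\Delta\hat r(x,0,-1).$$
Jensen's inequality therefore gives $e\ge\frac{\alpha p}5\,k(\mathbb E[G'\mid E])$, so $\mathbb E[G'\mid E]>0.9M$. As $\|\Delta\hat r\|_\infty\ge2G'$ on $E$, we obtain $\mathbb E\|\Delta\hat r\|_\infty\ge1.78M$.

*Step 3: the large range is costly.* Comparisons won by the strictly larger completion have mass $\kappa\sigma(h_\kappa)\ge\rho$. Remove mass $\rho$ from them proportionally, and place it on a triple with $\Delta\hat r=-\|\Delta\hat r\|_\infty$. Call the result $\mathcal D$. Under $\mathcal D_{\rm src}$, the mean of $\Delta\hat r$ is
$$\kappa(2\sigma(h_\kappa)-1)G=(\kappa\tanh(M/2)+2\rho)G.$$
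Hence
$$\mathbb E_{\mathcal D}\,\Delta\hat r=\big(\kappa\tanh(M/2)+\rho\big)G-\rho\|\Delta\hat r\|_\infty.$$
Since $\kappa\tanh(M/2)\le M/4\le\rho/4$, the expectation of this quantity is at most $(1.25\cdot1.1-1.78)\rho M\le-0.4\rho M$. By (1), $\mathbb E\,L^+_\rho(\Delta\hat r)\ge\log2+\rho M/5$, and Lemma 4 gives $e\ge\rho M/5$.

We conclude that
$$e\ge\min\Big\{\frac{\alpha k_0}{10(K+1)},\ \frac{\rho M}5\Big\}.$$

If $\hat r$ is always linear, then $\|\Delta\hat r\|_\infty\ge2G$ and Step 2 is not needed. Step 1 only requires $e<k_0/4$, and it then gives $\mathbb E\|\Delta\hat r\|_\infty\ge1.8M$. So such learners have $e\ge\min\{k_0/4,\rho M/5\}$.

**The term $1/\sqrt N$.** We use Assouad's method, and allow the learner to return any preference model $\hat f$. Let $n=\lceil\sqrt N\rceil$ and $\xi=M/\sqrt n$. Let $Y=\{0,1\}$, with the uniform policy at every prompt. Let $\phi(x,y)$ be $y$ times the $x$-th standard basis vector of $\mathbb R^{n+1}$, and set
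$$\omega^\star=(h_{1/4+\rho},\,s_1\xi,\dots,s_n\xi),\qquad\|\omega^\star\|_2\le h_{1/4+\rho}+M\le F.$$
Again $M^\star=M$, and $f^\circ$ is induced by the feasible parameter $(M,s_1\xi,\dots,s_n\xi)$. By Lemma 2,
$$e\ge\frac\alpha{2n}\sum_{x=1}^n\mathbb E\,\mathrm{kl}\big(s_x\xi,\hat f(x,1,0)\big).$$
If $s_x\hat f(x,1,0)\le0$, Pinsker's inequality bounds the divergence below by $2(\sigma(\xi)-\frac12)^2\ge\xi^2/10$.

The anchors carry no information about the signs. If two sign vectors differ only at $x$, the KL divergence between their data laws is
$$N\cdot\frac\alpha{2n}\cdot\xi\tanh(\xi/2)\le\frac{N\alpha M^2}{4n^2}\le\frac12,$$
so their TV distance is at most $1/2$. Hence $s_x\hat f(x,1,0)\le0$ with probability at least $1/4$. It follows that $e\ge\alpha M^2/(80n)\ge\alpha M^2/(160\sqrt N)$. ∎

### A.5 Proof of Theorem 4

For real $a,g$ and $M\ge0$, either $[g]_M=[a]_M$, or $[g]_M$ lies between $a$ and $g$. In the second case, convexity gives $\mathrm{kl}(a,[g]_M)\le\mathrm{kl}(a,g)$. In both cases,
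$$\mathrm{kl}(a,[g]_M)-\mathrm{kl}(a,[a]_M)\le\mathrm{kl}(a,g).$$
Put $a=f^\star$ and $g=\hat f$, and take expectations. With $\Lambda(M)=\mathbb E\,\ell([\hat f]_M)$, we get
$$\Lambda(M)\le\mathbb E\,\ell([f^\star]_M)+\varepsilon_0\qquad\text{for all }M\ge0.\tag7$$

Let $\hat\Lambda$ be the empirical version of $\Lambda$, and let $W=\int_0^R|\hat\Lambda'(t)-\Lambda'(t)|\,dt$. For almost every $t$, $\hat\Lambda'(t)$ is an average of $N$ i.i.d. variables in $[-1,1]$ with mean $\Lambda'(t)$. So $\mathbb EW\le R/\sqrt N$.

Fix $\rho$, and take $M^\star$ and $f^\circ$ from Lemma 2. Let $M'=\min(M^\star,R)$, so that $\Lambda(M')=\Lambda(M^\star)$. By (3), the definition of $M_\rho$, and (7),
$$L^+_\rho([\hat f]_{M_\rho})\le\rho M_\rho+\Lambda(M_\rho)\le\rho M'+\Lambda(M')+W\le\rho M^\star+\mathbb E\,\ell(f^\circ)+\varepsilon_0+W.$$
By Lemma 2, the first two terms on the right sum to $\min_fL_\rho(f)$. Since $W$ does not depend on $\rho$, the theorem follows. ∎
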